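\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}_+}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{remark}[Theorem]{Remark}

\begin{document}

\title[A Direct Proof of Robust Output Regulation]{A Direct Proof of Robust
Output Regulation for a Linearized Boussinesq Room Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the robust output regulation theorem of Huhtala,
Paunonen and Hu for the two-dimensional linearized Boussinesq equations with
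actuator and sensor dynamics. Under their assumptions on stabilizability,
detectability and transmission zeros, the theorem states that a controller
built from a conforming Galerkin approximation and balanced truncation
achieves regulation when both orders are large enough. We exclude unstable
closed-loop eigenvalues by a direct estimate, which needs the Riccati gains to
be bounded but not to converge. The proof also shows that the required reduced
order is independent of the Galerkin order.
\end{abstract}
\keywords{Robust output regulation, Boussinesq equations, Galerkin
approximation, balanced truncation}

\maketitle

\section{Introduction}

This paper concerns a two-dimensional room in which the velocity and the
temperature of the fluid obey the linearized Boussinesq equations. The fluid
is driven through the boundary by a finite-dimensional actuator and measured
by a finite-dimensional sensor. The sensor output $y$ should approach a
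reference $y_{ref}$ exponentially fast in spite of a disturbance $u_d$, where
\begin{equation}\label{Eq:signals}
w_{ext}(t):=\begin{bmatrix}u_d(t)\\ y_{ref}(t)\end{bmatrix}
=\sum_{k=0}^{q}\big(a_k(t)\cos(\omega_kt)+b_k(t)\sin(\omega_kt)\big).
\end{equation}
The frequencies $0=\omega_0<\dots<\omega_q$ are given, and $a_k,b_k$ are
unknown vector polynomials of degree less than a given $n_k$.

Huhtala, Paunonen and Hu \cite{HPH} solve this problem with a controller made
of an internal model and a reduced-order observer. Its gains come from two
Riccati equations for a Galerkin model, and the observer is reduced by
balanced truncation. Their proof rewrites the room as a boundary control
system and then applies the main theorem of Paunonen and Phan \cite{PP}, where
most of the work lies. That theorem is proved by constructing an
infinite-dimensional controller and showing that the actual closed loop
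approaches the resulting one in the graph topology. The argument uses
approximation theory for operator Riccati equations and for transfer functions
\cite{BI,Morris}, a theorem relating input-output stability to exponential
stability \cite{Rebarber}, and the infinite-dimensional internal model
principle \cite{PPo}.

Our contribution is a proof of the theorem of \cite{HPH}, for the same
controller and under the same assumptions, that needs none of these tools. The
assumptions concern stabilizability, detectability, transmission zeros and
conforming approximation, and the result is Theorem~\ref{thm:main}. The idea is
that the controllers do not have to converge. An unstable closed-loop
eigenvector almost solves the equations of the stabilized Galerkin model. If
that model is stable uniformly in its order $N$, the eigenvector is bounded by
a small multiple of itself and must vanish. Both the uniformity and the
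smallness come from compactness of the embedding of $H^1$ into $L^2$. The same
compactness gives a threshold for the reduced order $r$ that is independent
of $N$, which the statements in \cite{HPH,PP} do not specify. Apart from
standard functional analysis and Sobolev space theory, we use only the four
textbook facts (F1)--(F4) stated below.

Several ingredients have earlier sources. Banks and Kunisch \cite{BK} obtained
uniform stabilizability of Galerkin models from a compact embedding and used it
to bound Riccati solutions, and Lemmas~\ref{lem:galerkin} and
\ref{lem:riccati} build on their argument. See also \cite{Ito} for Galerkin
compensators and \cite{BR} for approximation of feedback gains. For modal
approximations, closed-loop stability has been shown by a small-gain argument
in \cite{GM} and by means of uniformly bounded gains in \cite{LFW}.
Lemma~\ref{lem:hankel} uses the Hilbert--Schmidt factorization of the Hankel
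operator, see \cite{CS}; for a single analytic system, fast decay of the Hankel
singular values is proved in \cite{Opmeer}. Lemma~\ref{lem:tracking} is a form
of the classical internal model argument \cite{FW}. Lemmas~\ref{lem:parabolic}
and \ref{lem:cascade} are results of \cite{HPH}, for which we give condensed
proofs. Recently, Natarajan and Paunonen \cite{NP} stabilized similar cascades
with a different reduced-order controller, again by reduction to an existing
approximation theorem.

Section~\ref{Sec:model} describes the room model and its basic properties.
Section~\ref{Sec:ROR} presents the control problem and the controller, and
proves the theorem. Section~\ref{Sec:conclusion} contains closing comments.

Throughout, $\LL(X,Y)$ is the space of bounded operators, $\N(\cdot)$ is the
kernel, $\sigma(\cdot)$ is the spectrum and
$\Cp=\{\lambda\in\C\mid\re\lambda\ge0\}$. The model has real coefficients, and
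we complexify all spaces. The letter $c$ stands for positive constants that do
not depend on $N$, $r$, $\lambda$ or the vectors being estimated.

\section{The Room Model}\label{Sec:model}

Let $\Omega\subset\mathbb{R}^2$ be a bounded connected Lipschitz domain with
boundary $\Gamma$ and outward normal $n$. The vents are two disjoint boundary
arcs, the inlet $\Gamma_I$ and the outlet $\Gamma_O$. The rest of the boundary
is the wall $\Gamma_W$, which contains a heater $\Gamma_H$.

\subsection{The Fluid, Actuator and Sensor Dynamics}

Fix a steady state of the Boussinesq equations whose velocity $w_{ss}$ and
temperature $T_{ss}$ are of class $H^1$. The deviations $v$, $\theta$ and $p$
of velocity, temperature and pressure satisfy the linearized equations
\begin{align*}
\dot v&=\nu\Delta v-(w_{ss}\cdot\nabla)v-(v\cdot\nabla)w_{ss}-\nabla p
+\beta\hat e_2\theta,\qquad\nabla\cdot v=0,\\
\dot\theta&=\kappa\Delta\theta-w_{ss}\cdot\nabla\theta-v\cdot\nabla T_{ss},
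\end{align*}
where $\nu,\kappa>0$ and $\beta$ are constants and $\hat e_2=[0,1]^T$. With
$\epsilon(v)=\frac12(\nabla v+(\nabla v)^T)$ and
$\alpha_v,\alpha_\theta\ge0$, the boundary conditions are
\begin{align*}
2\nu\epsilon(v)n-pn+\alpha_vv&=g_v,&
\kappa\partial_n\theta+\alpha_\theta\theta&=g_I&&\text{on }\Gamma_I,\\
2\nu\epsilon(v)n-pn&=0,&\partial_n\theta&=0&&\text{on }\Gamma_O,\\
v&=0,&\kappa\partial_n\theta&=g_H&&\text{on }\Gamma_H,\\
v&=0,&\theta&=0&&\text{on }\Gamma_W\setminus\Gamma_H.
\end{align*}
The data $g_v,g_I,g_H$ are linear combinations of fixed shape functions. Their
coefficients are the entries of the boundary input $u_b(t)$ and of the
disturbance $u_d(t)\in U_d$. The fluid is observed through $y_b=C_bx_b$, where
$x_b=(v,\theta)$. The actuator and the sensor are the systems
\begin{align*}
\dot x_a&=A_ax_a+B_au,&u_b&=C_ax_a,\\
\dot x_s&=A_sx_s+B_sy_b,&y&=C_sx_s
\end{align*}
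on $\C^{n_a}$ and $\C^{n_s}$, with $u(t)\in U$ and $y(t)\in Y$. All input and
output spaces are finite-dimensional. The three systems together form the
\emph{cascade system}.

\subsection{Abstract Formulation of the Cascade System}

Define
\begin{align*}
X_v&=\{v\in L^2(\Omega)^2\mid\nabla\cdot v=0,\ (v\cdot n)|_{\Gamma_W}=0\},\\
H_v&=\{v\in H^1(\Omega)^2\mid\nabla\cdot v=0,\ v|_{\Gamma_W}=0\},\\
H_b&=H_v\times\{\theta\in H^1(\Omega)\mid
\theta|_{\Gamma_W\setminus\Gamma_H}=0\},\\
X&=X_v\times L^2(\Omega)\times\C^{n_a}\times\C^{n_s},\qquad
H=H_b\times\C^{n_a}\times\C^{n_s}.
\end{align*}
The conditions in $X_v$ mean that $\ip{v}{\nabla h}_\Omega=0$ for all
$h\in H^1(\Omega)$ vanishing on the vents. We write $\norm{\cdot}$ for the norm
of $X$ and identify $H\subset X\subset H'$, where $H'$ is the antidual.

\begin{assumption}\label{ass:io}
The control and disturbance shape functions are square integrable, and $C_b$
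is bounded on $H_b$.
\end{assumption}

The weak form of the fluid equations is
$\dot x_b=A_bx_b+B_bu_b+B_{bd}u_d$ in $H_b'$, where for
$\varphi=(\psi,\phi)\in H_b$
\begin{align*}
-\ip{A_bx_b}{\varphi}&=2\nu\ip{\epsilon(v)}{\epsilon(\psi)}_\Omega
+\kappa\ip{\nabla\theta}{\nabla\phi}_\Omega\\
&\quad+\alpha_v\ip{v}{\psi}_{\Gamma_I}
+\alpha_\theta\ip{\theta}{\phi}_{\Gamma_I}+\ell(x_b,\varphi),\\
\ell(x_b,\varphi)&=\ip{(w_{ss}\cdot\nabla)v+(v\cdot\nabla)w_{ss}
-\beta\hat e_2\theta}{\psi}_\Omega\\
&\quad+\ip{w_{ss}\cdot\nabla\theta+v\cdot\nabla T_{ss}}{\phi}_\Omega,\\
\ip{B_bu_b+B_{bd}u_d}{\varphi}&=\ip{g_v}{\psi}_{\Gamma_I}
+\ip{g_I}{\phi}_{\Gamma_I}+\ip{g_H}{\phi}_{\Gamma_H}.
\end{align*}
Hence the state $x=(x_b,x_a,x_s)$ of the cascade system satisfies
\begin{equation}\label{Eq:plant}
\dot x=Ax+Bu+B_du_d,\qquad y=Cx+D_du_d,
\end{equation}
with $C=[0,\ 0,\ C_s]$, $D_d=0$ and
\begin{equation*}
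A=\begin{bmatrix}A_b&B_bC_a&0\\0&A_a&0\\B_sC_b&0&A_s\end{bmatrix},\qquad
B=\begin{bmatrix}0\\B_a\\0\end{bmatrix},\qquad
B_d=\begin{bmatrix}B_{bd}\\0\\0\end{bmatrix}.
\end{equation*}
Here $B\in\LL(U,X)$, $C\in\LL(X,Y)$ and, by the trace theorem,
$B_d\in\LL(U_d,H')$.

Given any dense and compact embedding $H\subset X$ of Hilbert spaces, we call
$A\in\LL(H,H')$ \emph{parabolic} if there are $\gamma,\mu>0$ such that
\begin{equation}\label{Eq:garding}
-\re\ip{Ax}{x}\ge\gamma\norm{x}_H^2-\mu\norm{x}^2,\qquad x\in H.
\end{equation}
This property is preserved by taking adjoints, appending finite-dimensional
state components and adding operators in $\LL(X)$. The following is standard,
see \cite[Ch.~2--3]{Tanabe} and \cite[Sec.~IV.3]{EN}.

\begin{enumerate}
\item[(F1)] The part in $X$ of a parabolic operator $A$ has compact resolvent
and generates an analytic semigroup. The semigroup is exponentially stable if
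and only if $A$ has no eigenvalue in $\Cp$. If $\lambda$ is not an eigenvalue,
then $\lambda-A:H\to H'$ is an isomorphism.
\end{enumerate}

\begin{Lemma}\label{lem:parabolic}
Under Assumption~\ref{ass:io}, the operators $A_b$ and $A$ are parabolic.
\end{Lemma}
\begin{proof}
H\"older's inequality and $H^1\subset L^4$ give
$|\ell(x_b,\varphi)|\le c\norm{x_b}_{H^1}\norm{\varphi}_{L^4}$. With the trace
theorem, this proves boundedness. By Ladyzhenskaya's inequality,
$|\ell(x_b,x_b)|\le c\norm{x}_H^{3/2}\norm{x}^{1/2}$. The terms of
$\ip{Ax}{x}$ containing $x_a$ or $x_s$ are at most $c\norm{x}_H\norm{x}$ in
modulus, and the Robin terms of $-\ip{Ax}{x}$ are nonnegative. Korn's
inequality therefore gives
\[
-\re\ip{Ax}{x}\ge2\gamma\norm{x}_H^2-c\norm{x}_H^{3/2}\norm{x}^{1/2}
\]
for some $\gamma>0$, and Young's inequality gives \eqref{Eq:garding}. For
$A_b$, take $x_a=0$ and $x_s=0$.

The embedding is compact by Rellich's theorem. For density, let $f\in X_v$ be
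orthogonal to $H_v$. By de Rham's theorem $f=\nabla h$ with $h\in H^1(\Omega)$,
so $\ip{h}{\psi\cdot n}_\Gamma=0$ for all $\psi\in H_v$. Every smooth field
supported in the vents with zero total flux is the trace of such a $\psi$
\cite[Sec.~I.2]{GR}. Thus $h$ equals a single constant on the vents, which we
may take to be zero. Then $\norm{f}^2=\ip{f}{\nabla h}_\Omega=0$.
\end{proof}

\subsection{Stabilizability and Detectability of the Cascade System}

For a parabolic $A$ and an operator $Q$ bounded on $X$, we say that $(A,Q)$
satisfies the \emph{Hautus condition} if
\[
\N(\lambda-A)\cap\N(Q)=\{0\}\qquad\text{for all }\lambda\in\Cp.
\]
Exponential detectability implies this condition, since a nonzero vector in the
intersection is an eigenvector of $A+LQ$ for every $L$. We also need the
converse \cite[Thm.~5.2.11]{CZ}.

\begin{enumerate}
\item[(F2)] Let $A$ be parabolic and let $B,C$ be bounded and of finite rank.
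Then $(A,C)$ is exponentially detectable if and only if it satisfies the Hautus
condition, and $(A,B)$ is exponentially stabilizable if and only if $(A^*,B^*)$
satisfies it.
\end{enumerate}

Write $P_j(\lambda)=C_j(\lambda-A_j)^{-1}B_j$ for $j\in\{a,b,s\}$. The next
assumption combines the detectability and stabilizability assumptions of
\cite{HPH}.

\begin{assumption}\label{ass:stabdet}
The pair $(A_s,C_s)$ is detectable and $(A_a,B_a)$ is stabilizable. Each
$\lambda\in\Cp$ belongs to at most one of $\sigma(A_a)$, $\sigma(A_b)$,
$\sigma(A_s)$, and
\begin{enumerate}[(i)]
\item if $\lambda\in\sigma(A_a)$, then $P_s(\lambda)P_b(\lambda)C_a$ is
injective on $\N(\lambda-A_a)$;
\item if $\lambda\in\sigma(A_b)$, then $P_s(\lambda)C_b$ is injective on
$\N(\lambda-A_b)$ and $P_a(\lambda)^*B_b^*$ is injective on
$\N(\bar\lambda-A_b^*)$;
\item if $\lambda\in\sigma(A_s)$, then $P_a(\lambda)^*P_b(\lambda)^*B_s^*$ is
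injective on $\N(\bar\lambda-A_s^*)$.
\end{enumerate}
\end{assumption}

\begin{Lemma}\label{lem:cascade}
Under Assumptions~\ref{ass:io} and \ref{ass:stabdet}, the system $(A,B,C)$ is
exponentially stabilizable and detectable.
\end{Lemma}
\begin{proof}
Let $Ax=\lambda x$ and $Cx=0$ with $\lambda\in\Cp$. If $x_a\ne0$, then $x_a$ is
an eigenvector of $A_a$ and $0=Cx=P_s(\lambda)P_b(\lambda)C_ax_a$, contrary
to (i). So $x_a=0$. If $x_b\ne0$, then $x_b$ is an eigenvector of $A_b$ and
$0=Cx=P_s(\lambda)C_bx_b$, contrary to (ii). So $x_b=0$, and detectability of
$(A_s,C_s)$ gives $x_s=0$. The adjoint system is the cascade of the three
adjoint systems in reverse order. The same argument, with (iii), (ii) and
stabilizability of $(A_a,B_a)$, therefore applies to $(A^*,B^*)$. Now use (F2).
\end{proof}

\section{Robust Output Regulation}\label{Sec:ROR}

Let $e=y-y_{ref}$. A controller $\dot z=\mathcal G_1z+\mathcal G_2e$, $u=Kz$ on
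a finite-dimensional space turns \eqref{Eq:plant} into the closed-loop system
$\dot x_e=A_ex_e+B_ew_{ext}$, where $x_e=(x,z)$ and
\[
A_e=\begin{bmatrix}A&BK\\\mathcal G_2C&\mathcal G_1\end{bmatrix},\qquad
B_e=\begin{bmatrix}B_d&0\\\mathcal G_2D_d&-\mathcal G_2\end{bmatrix}.
\]

\noindent\textbf{The Robust Output Regulation Problem.} Find a controller with
the following properties.
\begin{enumerate}[(I)]
\item The semigroup $T_e(t)$ generated by $A_e$ is exponentially stable.
\item There are $M_e,\omega_e>0$ such that
\begin{equation}\label{Eq:tracking}
\norm{e(t)}\le M_e\exp(-\omega_et)\big(\norm{x_e(0)}+\norm{\Lambda}\big)
\end{equation}
for all initial states and all signals \eqref{Eq:signals}, where $\Lambda$
lists the coefficients of the polynomials $a_k,b_k$.
\item Property (II) persists, with new constants, under every perturbation of
$(A,B,B_d,C,D_d)$ that preserves (I).
\end{enumerate}
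In (III), the perturbed $A$ may be any generator of a strongly continuous
semigroup on $X$, with the other four operators bounded. This is the setting
that \cite{HPH} reaches by a change of the state variable. When $A$ is
parabolic we also allow $B_d\in\LL(U_d,H')$, so that the result holds with or
without that change.

\begin{assumption}\label{ass:zeros}
For each $j\in\{a,b,s\}$ there is a bounded feedback $K_j$ such that
$A_j+B_jK_j$ is exponentially stable and
$C_j(i\omega_k-A_j-B_jK_j)^{-1}B_j$ is surjective for $k=0,\dots,q$.
\end{assumption}

\begin{assumption}\label{ass:approx}
The finite-dimensional subspaces $H_b^N\subset H_b$ satisfy
$\inf_{\varphi\in H_b^N}\norm{x_b-\varphi}_{H_b}\to0$ as $N\to\infty$ for every
$x_b\in H_b$.
\end{assumption}

The spaces $H^N=H_b^N\times\C^{n_a}\times\C^{n_s}$ then approximate $H$ in the
same sense. We give them the inner product of $X$ and let $P^N:X\to H^N$ be the
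orthogonal projection. The Galerkin approximation $A^N\in\LL(H^N)$ is defined
by $\ip{A^Nx}{\varphi}=\ip{Ax}{\varphi}$ for $x,\varphi\in H^N$. Input operators
are approximated by projection and output operators by restriction, as in
$B^N=P^NB$ and $C^N=C|_{H^N}$. From now on Assumptions~\ref{ass:io},
\ref{ass:stabdet}, \ref{ass:zeros} and \ref{ass:approx} are in force.

\subsection{The Observer-Based Controller}

The controller of \cite{HPH,PP} is
\begin{equation}\label{Eq:controller}
\begin{aligned}
\dot z_1&=G_1z_1+G_2e,\\
\dot z_2&=A_L^rz_2+B_L^ru-L^re,\\
u&=K_1^Nz_1+K_2^rz_2.
\end{aligned}
\end{equation}
Its matrices are chosen in three steps.

\smallskip\noindent\textbf{Step I. The Internal Model.} The equation for $z_1$
consists of one chain
\begin{equation}\label{Eq:chain}
\dot\zeta_j=\Omega_k\zeta_j+\zeta_{j+1}\quad(1\le j<n_k),\qquad
\dot\zeta_{n_k}=\Omega_k\zeta_{n_k}+E_ke
\end{equation}
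for each $k=0,\dots,q$. For $k=0$ we take $\zeta_j\in Y$, $\Omega_0=0$ and
$E_0=I$. For $k\ge1$ we take $\zeta_j\in Y^2$ and
\[
\Omega_k=\begin{bmatrix}0&\omega_kI\\-\omega_kI&0\end{bmatrix},\qquad
E_k=\begin{bmatrix}I\\0\end{bmatrix}.
\]
Thus $\sigma(G_1)=\{\pm i\omega_k\}_{k=0}^q$. An eigenvector $z$ of $G_1^*$ is
supported in the last component of one chain, where it has the form $h$ or
$(h,\pm ih)$. In particular, $G_2^*z=h\ne0$.

\smallskip\noindent\textbf{Step II. The Gains.} Fix $\alpha_1,\alpha_2\ge0$ and
bounded Hilbert space operators $Q_1,Q_2$ for which $(A+\alpha_1,Q_1,C)$ and
$(A+\alpha_2,B,Q_2)$ are exponentially stabilizable and detectable. Fix also
matrices $R_1,R_2>0$ and a matrix $Q_0$ with $(G_1,Q_0)$ observable. We call
such parameters \emph{admissible}. Put
\[
A_c=\begin{bmatrix}G_1&G_2C\\0&A\end{bmatrix},\qquad
B_c=\begin{bmatrix}0\\B\end{bmatrix},\qquad Q_c=\diag(Q_0,Q_2),
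\]
and form their Galerkin approximations, leaving the first component unchanged.
Let $\Sigma_N,\Pi_N\ge0$ solve
\begin{align*}
(A^N+\alpha_1)\Sigma_N+\Sigma_N(A^N+\alpha_1)^*+Q_1^N(Q_1^N)^*
&=\Sigma_N(C^N)^*R_1^{-1}C^N\Sigma_N,\\
(A_c^N+\alpha_2)^*\Pi_N+\Pi_N(A_c^N+\alpha_2)+(Q_c^N)^*Q_c^N
&=\Pi_NB_c^NR_2^{-1}(B_c^N)^*\Pi_N,
\end{align*}
and set
\[
L^N=-\Sigma_N(C^N)^*R_1^{-1},\qquad
K^N=[K_1^N,\ K_2^N]=-R_2^{-1}(B_c^N)^*\Pi_N.
\]

\smallskip\noindent\textbf{Step III. The Reduction.} With $A_L^N=A^N+L^NC^N$,
let $(A_L^r,[B_L^r,L^r],K_2^r)$ be the balanced truncation of order $r$ of
$(A_L^N,[B^N,L^N],K_2^N)$. Denote the Hankel singular values of the latter
system by $\sigma_1^N\ge\sigma_2^N\ge\cdots$. As usual, a minimal balanced
realization is truncated and a group of equal singular values is not split.
Thus the whole group of $\sigma_r^N$ is kept if $\sigma_r^N>0$, and the whole
minimal realization is kept otherwise.

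\smallskip
We use two facts about finite-dimensional systems, see
\cite[Ch.~7, 13, 14]{ZDG}.
\begin{enumerate}
\item[(F3)] If $(A,B)$ is stabilizable, $(A,Q)$ is detectable and $R>0$, then
\begin{equation}\label{Eq:riccati}
A^*\Pi+\Pi A+Q^*Q=\Pi BR^{-1}B^*\Pi
\end{equation}
has a unique solution $\Pi\ge0$. Moreover, $\ip{\Pi x_0}{x_0}$ is the minimum
of $\int_0^\infty(\norm{Qx}^2+\ip{Ru}{u})\,dt$ subject to $\dot x=Ax+Bu$,
$x(0)=x_0$.
\item[(F4)] The balanced truncation of a system with a Hurwitz state matrix
again has a Hurwitz state matrix. On $\Cp$, the two transfer functions differ
in norm by at most twice the sum of the discarded Hankel singular values.
\end{enumerate}

The first lemma reduces the regulation problem to closed-loop stability.

\begin{Lemma}\label{lem:tracking}
For the controller \eqref{Eq:controller} and any plant allowed in
\textup{(III)}, property \textup{(I)} implies \textup{(II)}.
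\end{Lemma}
\begin{proof}
By linearity we may take $w_{ext}(t)=\exp(i\omega t)w(t)$, where
$\omega=\pm\omega_k$ and $w$ is a polynomial of degree less than $n_k$.
Differentiation shows that
\[
x_*(t)=\exp(i\omega t)\sum_{j=0}^{n_k-1}(-1)^j(i\omega-A_e)^{-j-1}B_ew^{(j)}(t)
\]
solves the closed-loop equation. If $B_d$ takes values in $H'$, the inverse is
the one given by (F1). Every solution equals $x_*(t)+T_e(t)(x_e(0)-x_*(0))$,
and $\norm{x_*(0)}$ is bounded by a multiple of $\norm{\Lambda}$. It therefore
suffices to show that the error $e_*$ along $x_*$ is zero.

Along $x_*$, the $k$th chain \eqref{Eq:chain} gives
$(\frac{d}{dt}-\Omega_k)^{n_k}\zeta_1=E_ke_*$. Let $W=I$ if $k=0$ and
$W=[I,\ \mp iI]$ otherwise. Then $W\Omega_k=i\omega W$ and $WE_k=I$, so
$e_*=(\frac{d}{dt}-i\omega)^{n_k}W\zeta_1$. This vanishes because $\zeta_1$ is
$\exp(i\omega t)$ times a polynomial of degree less than $n_k$.
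\end{proof}

\begin{Lemma}\label{lem:extended}
The pair $(A_c+\alpha_2,B_c)$ is exponentially stabilizable, and
$(A_c+\alpha_2,Q_c)$ satisfies the Hautus condition.
\end{Lemma}
\begin{proof}
We first show that for $\lambda\in\sigma(G_1)$ the equations
\begin{equation}\label{Eq:rosenbrock}
(\lambda-A)x-Bu=f,\qquad Cx=y
\end{equation}
have a solution $(x,u)\in H\times U$ for all $(f,y)\in H'\times Y$. The model
is real, so we may take $\lambda=i\omega_k$. The corresponding equations for
subsystem $j$, with data $(f_j,y_j)$, are solved by
\[
x_j=(\lambda-A_j-B_jK_j)^{-1}(f_j+B_jw),\qquad u_j=K_jx_j+w,
\]
where Assumption~\ref{ass:zeros} provides $w$ with $C_jx_j=y_j$. For $j=b$ the
inverse exists by (F1), since $A_b+B_bK_b$ is parabolic by Young's inequality.
Now solve for the sensor, the fluid and the actuator in this order, each time
prescribing the input just found as the next output. This solves
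\eqref{Eq:rosenbrock}.

Let $\re\lambda\ge-\alpha_2$ and
$(z,\varphi)\in\N(\bar\lambda-A_c^*)\cap\N(B_c^*)$, that is,
\[
G_1^*z=\bar\lambda z,\qquad(\bar\lambda-A^*)\varphi=C^*G_2^*z,\qquad
B^*\varphi=0.
\]
If $z\ne0$, then $\lambda\in\sigma(G_1)$ and $G_2^*z\ne0$. Solving
\eqref{Eq:rosenbrock} with $f=0$ and $y=G_2^*z$ gives the contradiction
$\norm{G_2^*z}^2=\ip{(\lambda-A)x}{\varphi}=\ip{Bu}{\varphi}=0$. So $z=0$, and
$\varphi=0$ by stabilizability of $(A+\alpha_2,B)$. The first claim follows
from (F2).

Finally, let $(z,x)\in\N(\lambda-A_c)\cap\N(Q_c)$. Detectability of
$(A+\alpha_2,Q_2)$ gives $x=0$, and then observability of $(G_1,Q_0)$ gives
$z=0$.
\end{proof}

\subsection{Uniform Estimates for the Approximations}

In the next two lemmas, $A$ is any parabolic operator and $H^N\subset H$ are any
finite-dimensional subspaces that approximate $H$ as in
Assumption~\ref{ass:approx}.

\begin{Lemma}\label{lem:galerkin}
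\begin{enumerate}[(a)]
\item With $\mu$ as in \eqref{Eq:garding},
\[
\eta_N:=\sup_{\re\lambda\ge\mu}
\norm{(\lambda-A)^{-1}-(\lambda-A^N)^{-1}P^N}_{\LL(X)}\to0
\qquad\text{as }N\to\infty.
\]
\item If $(A,Q)$ satisfies the Hautus condition, then for all large $N$
\[
(1+|\lambda|)\norm{x}\le c\big(\norm{(\lambda-A^N)x}+\norm{Qx}\big),\qquad
x\in H^N,\ \lambda\in\Cp.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $f\in X$ and $\lambda\in\Cp$, and suppose that $(\lambda-A)x=f$ or
$(\lambda-A^N)x=P^Nf$. Testing with $x$ gives
\[
\gamma\norm{x}_H^2\le\norm{f}\norm{x}+(\mu-\re\lambda)\norm{x}^2,\qquad
|\lambda|\norm{x}^2\le\norm{f}\norm{x}+c\norm{x}_H^2.
\]
Hence
\begin{equation}\label{Eq:energy}
\norm{x}_H+|\lambda|\norm{x}\le c(\norm{f}+\norm{x}),
\end{equation}
and the last term may be dropped if $\re\lambda\ge\mu$.

Now let $x_N$ solve either equation with data $\lambda_N\to\lambda$ and
$f_N\rightharpoonup f$ in $X$, along some sequence $N\to\infty$. We claim:
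\begin{quote}
$(*)$ If $x_N$ is bounded in $X$, a subsequence converges in $X$ to a solution
$x\in H$ of $(\lambda-A)x=f$.
\end{quote}
Indeed, by \eqref{Eq:energy} a subsequence converges weakly in $H$, and thus
strongly in $X$. Given $\varphi\in H$, choose $\varphi_N\in H^N$ tending to
$\varphi$ in $H$, and pass to the limit in
$\ip{(\lambda_N-A)x_N}{\varphi_N}=\ip{f_N}{\varphi_N}$.

If (a) fails, then along a subsequence there are $\lambda_N$ with
$\re\lambda_N\ge\mu$ and unit vectors $f_N$ for which the solutions of the two
equations stay a fixed distance apart. Both solutions have norm at most
$c/|\lambda_N|\le c/\mu$. So $\lambda_N$ is bounded, and we may assume
$\lambda_N\to\lambda$ and $f_N\rightharpoonup f$. By $(*)$, both solutions tend
to $(\lambda-A)^{-1}f$ along a further subsequence, a contradiction.

By \eqref{Eq:energy}, it suffices to prove (b) without the factor
$1+|\lambda|$. If that fails, then along a subsequence there are
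$\lambda_N\in\Cp$ and unit vectors $x_N\in H^N$ with
$(\lambda_N-A^N)x_N\to0$ and $Qx_N\to0$. By \eqref{Eq:energy} we may assume
$\lambda_N\to\lambda\in\Cp$. Then $(*)$ gives a unit vector in
$\N(\lambda-A)\cap\N(Q)$, a contradiction.
\end{proof}

Call a sequence $M_N\in\LL(H^N)$ \emph{uniformly stable} if, for all large $N$,
$M_N$ is Hurwitz and $\norm{(\lambda-M_N)^{-1}}\le c/(1+|\lambda|)$ on $\Cp$.
This property passes to $M_N^*$ and to $M_N-\alpha$ for $\alpha\ge0$. By
Plancherel's theorem it implies
\begin{equation}\label{Eq:L2}
\int_0^\infty\norm{\exp(tM_N)x}^2dt
=\frac1{2\pi}\int_{\mathbb R}\norm{(i\omega-M_N)^{-1}x}^2d\omega
\le c\norm{x}^2.
\end{equation}

\begin{Lemma}\label{lem:riccati}
Let $B$ be a bounded input operator on a finite-dimensional space and let
$R>0$. Suppose that $(A,B)$ is exponentially stabilizable and that $(A,Q)$
satisfies the Hautus condition. Then for large $N$ equation \eqref{Eq:riccati}
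for $(A^N,B^N,Q^N,R)$ has a unique solution $\Pi_N\ge0$. The gains
$F_N=-R^{-1}(B^N)^*\Pi_N$ are bounded uniformly in $N$, and $M_N=A^N+B^NF_N$ is
uniformly stable.
\end{Lemma}
\begin{proof}
Choose a bounded $F$ with $A+BF$ exponentially stable.
Lemma~\ref{lem:galerkin}(b) for $(A+BF,0)$ shows that $A^N+B^NF|_{H^N}$ is
uniformly stable. For $(A,Q)$ it shows that $(A^N,Q^N)$ is detectable. So (F3)
applies. By \eqref{Eq:L2} the control $u=Fx$ costs at most $c\norm{x_0}^2$,
whence $\norm{\Pi_N}\le c$ and $\norm{F_N}\le c$.

The Riccati equation can be written as
\[
M_N^*\Pi_N+\Pi_NM_N=-(Q^N)^*Q^N-F_N^*RF_N.
\]
For $\lambda\in\Cp$, $x\in H^N$ and $f=(\lambda-M_N)x$, it gives
\[
\norm{Qx}^2+\ip{RF_Nx}{F_Nx}
=2\re\ip{f}{\Pi_Nx}-2\re\lambda\,\ip{\Pi_Nx}{x}\le c\norm{f}\norm{x}.
\]
Since $(\lambda-A^N)x=f+B^NF_Nx$, Lemma~\ref{lem:galerkin}(b) yields
\[
(1+|\lambda|)\norm{x}\le c\norm{f}+c\norm{f}^{1/2}\norm{x}^{1/2}.
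\]
By Young's inequality, $(1+|\lambda|)\norm{x}\le c\norm{f}$.
\end{proof}

We return to the cascade system. Lemma~\ref{lem:riccati} applies to
$(A^*+\alpha_1,C^*,Q_1^*,R_1)$ by admissibility of the parameters, and to
$(A_c+\alpha_2,B_c,Q_c,R_2)$ by Lemma~\ref{lem:extended}. Hence Steps II and
III are well defined for large $N$, and
\begin{equation}\label{Eq:uniform}
\begin{gathered}
\norm{L^N}+\norm{K^N}\le c,\\
A_L^N\text{ and }A_c^N+B_c^NK^N\text{ are uniformly stable.}
\end{gathered}
\end{equation}

To estimate the truncation error, let $J:H\to X$ be the embedding, and let
$\delta_r$ be its distance in $\LL(H,X)$ from the operators of rank at most
$r$. Since $J$ is compact, $\delta_r\to0$ as $r\to\infty$.

\begin{Lemma}\label{lem:hankel}
For all large $N$ and all $r$, we have $\sum_{j>r}\sigma_j^N\le c\,\delta_r$.
\end{Lemma}
\begin{proof}
Let $S(t)=\exp(tA_L^N)$ and $x(t)=S(t)x_0$. By \eqref{Eq:garding} and
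\eqref{Eq:uniform},
$\frac12\frac{d}{dt}\norm{x}^2+\gamma\norm{x}_H^2\le c\norm{x}^2$. Integrating,
and using \eqref{Eq:L2} for $A_L^N$ and for its adjoint, we get
\begin{equation}\label{Eq:HS}
\int_0^\infty\big(\norm{S(t)x_0}_H^2+\norm{S(t)^*x_0}^2\big)dt
\le c\norm{x_0}^2.
\end{equation}
The $\sigma_j^N$ are the singular values of the Hankel operator $\Psi J\Phi$,
where
\begin{align*}
\Phi&:L^2(0,\infty;U\times Y)\to H,&
\Phi w&=\int_0^\infty S(t)[B^N,L^N]w(t)\,dt,\\
\Psi&:X\to L^2(0,\infty;U),&\Psi x&=K_2^NS(\cdot)P^Nx.
\end{align*}
Apply \eqref{Eq:HS} to the columns of $[B^N,L^N]$ and of $(K_2^N)^*$, whose
number is fixed and whose norms are bounded. This shows that $\Phi$ and $\Psi$
have Hilbert--Schmidt norms at most $c$. If $J_r$ has rank at most $r$, so has
$\Psi J_r\Phi$. Therefore, with $\norm{\cdot}_1$ denoting the trace norm,
\[
\sum_{j>r}\sigma_j^N\le\norm{\Psi(J-J_r)\Phi}_1
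\le\norm{\Psi}_{HS}\norm{J-J_r}\norm{\Phi}_{HS}\le c\norm{J-J_r}.
\]
Take the infimum over $J_r$.
\end{proof}

\subsection{Closed-Loop Stability and Regulation}

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{ass:io}, \ref{ass:stabdet}, \ref{ass:zeros} and
\ref{ass:approx} hold. Then admissible design parameters exist. For each
admissible choice there are $N_0$ and $r_0$ such that, for all $N\ge N_0$ and
$r\ge r_0$, the controller \eqref{Eq:controller} given by Steps
\textup{I--III} is well defined and solves the robust output regulation problem
for the cascade system.
\end{Theorem}
\begin{proof}
The choice $\alpha_1=\alpha_2=0$ with identity weights is admissible, by
Lemma~\ref{lem:cascade} and because $A-\mu$ is exponentially stable. Now fix
any admissible parameters and let $N$ be large. The operator $A_e$ is
parabolic. By (F1) and Lemma~\ref{lem:tracking}, it suffices to show that it
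has no eigenvalue in $\Cp$.

Let $\lambda\in\Cp$ and $(x,z_1,z_2)\in\N(\lambda-A_e)$. With
$u=K_1^Nz_1+K_2^rz_2$, this means
\begin{equation}\label{Eq:eigen}
\begin{gathered}
(\lambda-A)x=Bu,\qquad(\lambda-G_1)z_1=G_2Cx,\\
(\lambda-A_L^r)z_2=B_L^ru-L^rCx.
\end{gathered}
\end{equation}
Put $\varepsilon=(\eta_N+\delta_r)(\norm{x}+\norm{u})$.

\emph{The plant.} We compare $x=(\lambda+\mu-A)^{-1}(Bu+\mu x)$ with
\[
x^N=(\lambda+\mu-A^N)^{-1}P^N(Bu+\mu x).
\]
The difference $d=x-x^N$ satisfies $\norm{d}\le c\varepsilon$ by the definition
of $\eta_N$, and
\begin{equation}\label{Eq:xN}
(\lambda-A^N)x^N=B^Nu+\mu P^Nd.
\end{equation}

\emph{The observer.} Let $\hat x=(\lambda-A_L^N)^{-1}(B^Nu-L^NCx)$. Then
$K_2^N\hat x$ and $K_2^rz_2$ are the values of the full and the reduced
transfer function at $\lambda$, applied to $(u,-Cx)$. By (F4) and
Lemma~\ref{lem:hankel}, $\norm{K_2^rz_2-K_2^N\hat x}\le c\varepsilon$. By
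\eqref{Eq:xN},
\[
(\lambda-A_L^N)(x^N-\hat x)=\mu P^Nd+L^NCd,
\]
so $\norm{x^N-\hat x}\le c\varepsilon$ by \eqref{Eq:uniform}. Hence
$g=K_2^rz_2-K_2^Nx^N$ satisfies $\norm{g}\le c\varepsilon$.

\emph{The feedback.} Let $\xi=(z_1,x^N)$, so that $u=K^N\xi+g$. By
\eqref{Eq:eigen} and \eqref{Eq:xN},
\[
(\lambda-A_c^N-B_c^NK^N)\xi=\begin{bmatrix}G_2Cd\\B^Ng+\mu P^Nd\end{bmatrix},
\]
so $\norm{\xi}\le c\varepsilon$ by \eqref{Eq:uniform}. Since $x=x^N+d$ and
$u=K^N\xi+g$, we conclude that
\[
\norm{x}+\norm{u}\le c\,(\eta_N+\delta_r)(\norm{x}+\norm{u}).
\]
Here $c$ is independent of $N$, $r$ and $\lambda$, while $\eta_N\to0$ and
$\delta_r\to0$. Choose $N_0$ and $r_0$ so that $c(\eta_N+\delta_r)<1$ for
$N\ge N_0$ and $r\ge r_0$. Then $x=0$ and $u=0$. Thus $\varepsilon=0$, which
gives $\xi=0$ and $z_1=0$. Finally $z_2=0$ by \eqref{Eq:eigen}, because $A_L^r$
is Hurwitz.
\end{proof}

\begin{remark}
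Lemma~\ref{lem:hankel} serves only to make $r_0$ independent of $N$. If $r_0$
may depend on $N$, the lemma can be omitted and $\delta_r$ replaced in the last
proof by $\sum_{j>r}\sigma_j^N$, which is zero for $r=\dim H^N$.
\end{remark}

\section{Conclusion}\label{Sec:conclusion}

We proved the robust output regulation theorem of \cite{HPH} under its original
assumptions, with a threshold for the reduced order that is independent of the
Galerkin order. Closed-loop stability followed from uniform bounds for the
Galerkin models and one eigenvector estimate, and tracking followed from an
explicit particular solution. As in the original theorem, the approximating
spaces must be conforming, and the thresholds are not explicit.

\end{document}
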